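# Leakage and Double-Cut Bounds for Secure Network Function Computation with General Target and Security Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** In secure network function computation, the sink of a directed acyclic network computes a target function $f$ with zero error, while a wiretapper on any $r$ edges learns nothing about a security function $\zeta$. Zhou and Fu bounded the secure computing capacity in terms of a maximal common function, using the cuts at which $f$ is strongly decomposable. We prove two upper bounds that need no decomposability. Each implies their bound and can be smaller by an unbounded factor.

The first bound is based on maximal leakage. It gives the exact capacity of single-source networks for all $f$, $\zeta$ and $r$. It is also exact on multi-edge trees when $\zeta$ is the identity and $f$ depends on every argument.

The second bound uses two possibly overlapping cuts. Together with a code construction, it determines the capacity of every network, at every security level, up to a factor depending only on $f$ and $\zeta$, in three cases: $\zeta$ is the identity, $\zeta$ is a function of $f$, or both functions are linear over the same finite field. In these cases we obtain a necessary and sufficient condition for positive capacity.

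## I. Introduction

Network function computation asks how often a sink can evaluate a function of distributed messages per use of a network [6]. Guang, Bai and Yeung [2] added a wiretapper, from whom a second function of the messages must be perfectly hidden. The largest possible rate is the secure computing capacity $\hat{\mathcal C}$.

For arbitrary $f$ and $\zeta$, Zhou and Fu [1, Theorem III.1] proved

$$\hat{\mathcal C}\le \min_{(C,W)}\frac{|C|-|W|}{H(f_C\sqcap\zeta)},\tag{1}$$

with entropy measured in edge symbols. Here $C$ is a cut, and $W\subseteq C$ is a wiretap set reached only by sources that $C$ disconnects. The cut must be *strongly decomposable*: $f$ depends on the disconnected sources through a function $f_C$, injectively for each value of the other sources. The symbol $\sqcap$ denotes the maximal common function.

This bound has three limitations. Functions such as the maximum are not strongly decomposable at non-global cuts. The maximal common function can be constant even when $f_C$ and $\zeta$ are strongly correlated. Finally, the wiretapper is never placed on an edge that the remaining sources can reach. We address all three.

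### A. Related Works

Without security, cut-set bounds were developed in [6]–[8], and multi-edge trees were solved in [6]. Secure transmission from one source was treated by Cai and Yeung [9], and with a linear security function by Bai, Guang and Yeung [10].

For finite-field sums, source security was studied in [2] and target-function security in [3]. The upper bounds of both papers are recovered in [1]. Xu, Chen and Ge [4] gave two upper bounds for linear $f$ and $\zeta$, the first based on weak partitions of a cut. The idea of adjoining a second edge set to a cut appears in Xu, Ge and Liu [5], who also treated sums on multi-edge trees, and again in the second bound of [4]. We build on both ideas. For linear $f$ with $k$ outputs and linear $\zeta$, the lower bound of [1] is $C_{\min}/k-r$, where $C_{\min}$ is the smallest cut size.

For secure unicast with keys at intermediate nodes, Jain [11] studied feasibility. Huang, Ho, Langberg and Kliewer gave reverse-edge cut-set bounds [12] and showed that finding the exact capacity is as hard as multiple-unicast network coding [13]. This motivates approximate results for general networks.

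Our first denominator extends maximal leakage [14], which Cubitt, Leung, Matthews and Winter [15] identified as the cost of exact channel simulation with unlimited shared randomness. We combine it with the linear-algebraic view of perfect privacy [16]. Our codes use wiretap coset coding [17], data acting as a key for other data [18], and random linear network coding [19]. The subspace count in Section V is modelled on dimension counts for general quiver representations [20].

### B. Contributions and Organization of the Paper

First, we prove two upper bounds for arbitrary networks, functions and security levels. Each implies (1) and the weak-partition bound of [4].

Second, for a single source with minimum cut $c$, we prove

$$\hat{\mathcal C}=\min\left\{\frac{c}{\log|\operatorname{Im}f|},\ \frac{(c-r)^+}{\log\sum_o\max_z\Pr(f=o\mid\zeta=z)}\right\},\tag{2}$$

where the second term is omitted if $f$ and $\zeta$ are independent. The formula also holds for any number of sources joined to a common relay by sufficiently many edges. We further solve multi-edge trees under a condition that holds for source security, provided that $f$ depends on every argument.

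Finally, we give a lower bound for arbitrary networks and functions. It matches our upper bounds up to a factor independent of the network and of $r$ when $\zeta$ is the identity, when $\zeta$ is a function of $f$, and when both are linear over the same field.

Section II fixes the model. Sections III, IV and V contain the three contributions in this order, and Section VI concludes.

## II. Preliminaries

### A. Secure Network Function Computation Model

We use the model of [1], [2]. A network $\mathcal N$ is a finite directed acyclic multigraph with edge set $\mathcal E$, sources $S=\{\sigma_1,\dots,\sigma_s\}$ and sink $\rho$. Sources have no input edges, and every node has a path to $\rho$. We identify $\sigma_i$ with $i$ and write $\bar A=S\setminus A$.

The messages $M_i$ are independent and uniform on finite sets $\mathcal A_i$, and $f,\zeta$ are nonconstant functions of $M_S$. Each edge carries one symbol of an alphabet $\mathcal B$ per use. **Logarithms and entropies have base $|\mathcal B|$** unless another base is shown. Let $\mathcal W_r$ be the family of edge sets of size at most $r$.

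### B. Function-Computing Secure Network Code

In an $(\ell,n)$ code, source $i$ holds $X_i=(\mathbf M_i,\mathbf K_i)$. Here $\mathbf M_i$ consists of $\ell$ independent copies of $M_i$, and $\mathbf K_i$ is a uniform key on a finite set. All messages and keys are independent. Edge $e$ carries $Y_e\in\mathcal B^n$, which is a function of $X_i$ if its tail is $\sigma_i$, and of the inputs of its tail otherwise.

Functions of $M_S$ are applied to $\mathbf M_S$ letter by letter. A code is *admissible* if $Y_{\operatorname{In}(\rho)}$ determines $f(\mathbf M_S)$ and $Y_W$ is independent of $\zeta(\mathbf M_S)$ for every $W\in\mathcal W_r$. The capacity $\hat{\mathcal C}$ is the supremum of $\ell/n$ over admissible codes.

### C. Separating Edge Sets

An edge set $C$ *separates* an edge set $E$ from $A\subseteq S$ if every path that starts in $A$ and ends with an edge of $E$ contains an edge of $C$, possibly its last. Let $D_C$ be the set of sources with a path to an edge of $C$. Let $I_C$ be the set of sources from which $C$ separates $\operatorname{In}(\rho)$, and put $J_C=D_C\setminus I_C$. Fix a total order on $\mathcal E$ that increases along paths.

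**Lemma 1.** If $C$ separates $\{e\}$ from $A$, then $Y_e$ is a function of $X_{\bar A}$ and $(Y_{e'}:e'\in C,\ e'\le e)$.

*Proof.* This is clear if $e\in C$. Otherwise, either the tail of $e$ is a source in $\bar A$, or it is a non-source node whose input edges are all separated from $A$ by $C$. Induction on the order finishes the proof. ∎

## III. Upper Bounds on the Secure Computing Capacity

We first identify information that must cross a cut.

**Definition 1.** For $\emptyset\ne A\subseteq I_C$, the *cut statistic* is

$$\Phi_{C,A}(m)=\Big(m_{\bar A},\ f(m),\ \big(f(m_{D_E},\cdot):E\subseteq C,\ J_E\subseteq\bar A\big)\Big).$$

Here $f(m_D,\cdot)$ is the function of the remaining arguments obtained by fixing those in $D$.

**Lemma 2.** In every admissible code, $\Phi_{C,A}(\mathbf M_S)$ is a function of $(Y_C,X_{\bar A})$.

*Proof.* By Lemma 1, $(Y_C,X_{\bar A})$ determines the sink's output $f(\mathbf M_S)$. Now let $E\subseteq C$ with $J_E\subseteq\bar A$. The sink's output is a function of $(Y_E,X_{J_E},X_{S\setminus D_E})$, and $Y_E$ does not depend on $X_{S\setminus D_E}$. Knowing $(Y_E,X_{J_E})$, we may therefore substitute arbitrary messages outside $D_E$ and read off the values of $f$. ∎

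**Definition 2.** For $z\in\operatorname{Im}\zeta$, let $p_z$ be the distribution of $M_A$ given $\zeta(M_S)=z$. Let $\mathcal P_A$ be the set of probability distributions in the real linear span of the $p_z$. The *leakage* of a function $F$ of $M_A$ is

$$\mathcal L_A(F)=\log\sum_{o\in\operatorname{Im}F}\ \max_{p\in\mathcal P_A}p(F=o).$$

Replacing $F$ by a function that determines it cannot decrease $\mathcal L_A(F)$. For $A=S$ the $p_z$ have disjoint supports, so $\mathcal P_S$ is their convex hull. Thus $\mathcal L_S(f)$ is the second denominator in (2), and it vanishes exactly when $f$ and $\zeta$ are independent. For smaller $A$, the set $\mathcal P_A$ can be larger than the convex hull.

**Theorem III.1.** Let $\emptyset\ne A\subseteq I_C$, let $b$ be a value of $M_{\bar A}$, and put $F=\Phi_{C,A}(\cdot,b)$. Then

$$\hat{\mathcal C}\cdot\log|\operatorname{Im}F|\le|C|.\tag{3}$$

Moreover, for every $W\in\mathcal W_r$ with $W\subseteq C$ and $D_W\subseteq A$,

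$$\hat{\mathcal C}\cdot\mathcal L_A(F)\le|C|-|W|.\tag{4}$$

*Proof.* Take an admissible $(\ell,n)$ code. Fix a value of $X_{\bar A}$ whose messages equal $b$ at all $\ell$ positions. By Lemma 2, the symbols on $C$ then determine $F(\mathbf M_A)$. Hence $|\operatorname{Im}F|^\ell\le|\mathcal B|^{n|C|}$. This is the usual counting argument [7], and it gives (3).

Since $D_W\subseteq A$, the observation $Y_W$ depends only on $X_A$. Put

$$\pi(y\mid\mathbf a)=\Pr(Y_W=y\mid\mathbf M_A=\mathbf a),\qquad \mathcal O_y=\{F(\mathbf a):\pi(y\mid\mathbf a)>0\}.$$

With $X_{\bar A}$ fixed as above and $Y_W=y$, the symbols on $C\setminus W$ determine $F(\mathbf M_A)$. Therefore

$$|\mathcal O_y|\le|\mathcal B|^{n(|C|-|W|)}.\tag{5}$$

Security says that

$$\sum_{\mathbf a}\pi(y\mid\mathbf a)\prod_{j=1}^\ell p^{(j)}(a_j)=\Pr(Y_W=y)\tag{6}$$

whenever each $p^{(j)}$ is one of the $p_z$. Every member of $\mathcal P_A$ is a linear combination of the $p_z$, and its coefficients sum to one because its total mass is one. By multilinearity, (6) holds for all $p^{(1)},\dots,p^{(\ell)}\in\mathcal P_A$.

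For $\mathbf o\in(\operatorname{Im}F)^\ell$, choose $p^{(j)}\in\mathcal P_A$ to maximize the probability of $F=o_j$. Then

$$\prod_j\max_{p\in\mathcal P_A}p(F=o_j)=\sum_{y:\,\mathbf o\in\mathcal O_y}\ \sum_{\mathbf a:\,F(\mathbf a)=\mathbf o}\pi(y\mid\mathbf a)\prod_jp^{(j)}(a_j)\le\sum_{y:\,\mathbf o\in\mathcal O_y}\Pr(Y_W=y).$$

Summing over $\mathbf o$ gives $|\mathcal B|^{\ell\mathcal L_A(F)}\le\sum_y\Pr(Y_W=y)\,|\mathcal O_y|$. Now (5) yields (4). ∎

We next remove the condition $D_W\subseteq A$.

**Definition 3.** Let $\emptyset\ne A\subseteq S$ and $W\in\mathcal W_r$. A pair of edge sets $(C,C')$ is a *double cut* for $(A,W)$ if

- $W\subseteq C\cup C'$;
- $C$ separates $W\cup\operatorname{In}(\rho)$ from $A$;
- $C'$ separates $W$ from $\bar A$.

The pair $(W\cup\operatorname{In}(\rho),W)$ is always a double cut. Let $\kappa_W(A)$ be the minimum of $|C|+|C'|-|W|$ over all double cuts for $(A,W)$.

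**Lemma 3.** For every $(\ell,n)$ code and every double cut for $(A,W)$,

$$I(X_A;X_{\bar A},Y_C\mid Y_W)\le n\,(|C|+|C'|-|W|).$$

*Proof.* By Lemma 1, $Y_W$ is a function of $(X_{\bar A},Y_C)$, and also of $(X_A,Y_{C'})$. Since $X_A$ and $X_{\bar A}$ are independent,

$$\begin{aligned}I(X_A;X_{\bar A},Y_C\mid Y_W)&=I(X_A;X_{\bar A},Y_C)-I(X_A;Y_W)\\&\le H(Y_C\mid X_{\bar A})+H(Y_{C'}\mid X_A)-H(Y_W).\end{aligned}$$

Put $\eta_e=H\big(Y_e\mid (Y_w:w\in W,\ w<e)\big)\le n$. Then $H(Y_W)=\sum_{e\in W}\eta_e$.

Expand $H(Y_C\mid X_{\bar A})$ by the chain rule in the edge order. By Lemma 1, the conditioning variables in the term for $e$ determine every $Y_w$ with $w\in W$ and $w<e$. That term is therefore at most $\eta_e$. The same applies to $H(Y_{C'}\mid X_A)$. The right side above is thus at most

$$\sum_e\big(1_C(e)+1_{C'}(e)-1_W(e)\big)\eta_e.$$

Every coefficient is nonnegative, so we may replace each $\eta_e$ by $n$. ∎

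**Theorem III.2.** Let $W\in\mathcal W_r$.

(i) For every double cut $(C,C')$ for $(A,W)$ and every function $Z$ of $\zeta(M_S)$,

$$\hat{\mathcal C}\cdot\big[I(Z;M_A)-H(Z\mid\Phi_{C,A}(M_S))\big]\le|C|+|C'|-|W|.\tag{7}$$

(ii) Let $\mathcal F$ be a family of nonempty source sets. For $A\in\mathcal F$, let $\phi_A$ be both a function of $M_A$ and a function of $(f(M_S),M_{\bar A})$. Then

$$\hat{\mathcal C}\cdot I\big(\zeta;(\phi_A)_{A\in\mathcal F}\big)\le\sum_{A\in\mathcal F}\kappa_W(A).\tag{8}$$

*Proof.* Take an admissible code, and use boldface for blocks of $\ell$ values.

(i) Since $Y_W$ is independent of $\mathbf Z$,

$$\begin{aligned}I(\mathbf Z;\mathbf M_A)&\le I(\mathbf Z;\mathbf M_A,Y_W)=I(\mathbf Z;\mathbf M_A\mid Y_W)\\&\le I(\boldsymbol\Phi_{C,A};\mathbf M_A\mid Y_W)+H(\mathbf Z\mid\boldsymbol\Phi_{C,A}).\end{aligned}$$

By Lemmas 2 and 3, the first term in the last line is at most $n(|C|+|C'|-|W|)$. The quantities $I(\mathbf Z;\mathbf M_A)$ and $H(\mathbf Z\mid\boldsymbol\Phi_{C,A})$ are $\ell$ times their single-letter values.

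(ii) For a minimum double cut for $(A,W)$, the block $\boldsymbol\phi_A$ is a function of $X_A$ and also of $(X_{\bar A},Y_C)$. Lemma 3 gives $H(\boldsymbol\phi_A\mid Y_W)\le n\kappa_W(A)$. By security,

$$\ell\, I\big(\zeta;(\phi_A)_A\big)\le I\big(\boldsymbol\zeta;(\boldsymbol\phi_A)_A\mid Y_W\big)\le\sum_AH(\boldsymbol\phi_A\mid Y_W).$$

This proves (8). ∎

**Corollary III.3.** Each of (4) and (7) implies both (1) and [4, Theorem 5].

*Proof.* Let $W\subseteq C$ and $D_W\subseteq A\subseteq I_C$. Suppose that $Z$ is a function of each of $M_A$, $\Phi_{C,A}$ and $\zeta$. We claim that each of (4) and (7) gives

$$\hat{\mathcal C}\cdot H(Z)\le|C|-|W|.\tag{9}$$

For (7), use the double cut $(C,\emptyset)$. For (4), note that $Z$ is a function of $F$, and group the values of $F$ by the value of $Z$. Each group has probability one under some $p_z$. Hence $\mathcal L_A(F)\ge\log|\operatorname{Im}Z|\ge H(Z)$.

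Taking $A=I_C$ and $Z=f_C\sqcap\zeta$ gives (1), because $(f,M_{\bar A})$ determines $f_C$.

In [4, Theorem 5], $f(m)=mT$ and $\zeta$ are linear over $\mathcal B=\mathbb F_q$. The cut $C$ is partitioned into cuts $C_j$ such that $A=\bigcup_jI_{C_j}$ contains $D_W$ and meets no $J_{C_j}$. The bound is $(|C|-|W|)/t$. Here $t$ is the dimension of the space of linear forms determined both by $\zeta$ and by $(m_{I_{C_j}}T_{I_{C_j}})_j$, where $T_I$ consists of the rows of $T$ indexed by $I$. Taking $E=C_j$ in Definition 1 shows that $\Phi_{C,A}$ determines these forms. Apply (9) with $Z$ a basis of that space, so that $H(Z)=t$. ∎

**Remark 1.** Inequality (3) implies the other general bound of Zhou and Fu, namely $\hat{\mathcal C}\cdot H(f(M_{I_C},\mathbf 0))\le|C|$ [1, Theorem III.5].

**Remark 2.** For the sum under source security, [5, Theorem 3.2] uses the expression $|C\cup\hat B|-r$, where $\hat B$ separates $C$ from $J_C$. Provided that no source in $I_C$ reaches $\hat B$, this is (7) for the double cut $(C\setminus\hat B,\hat B)$, with $A=I_C$ and $Z=M_A$. Example 3 shows that the proviso cannot simply be dropped.

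## IV. Exact Capacity of Single-Source Networks and Multi-Edge Trees

### A. Single-Source Networks

We split a block of target values into a short part $V$, which must be protected, and a part $U$ that is exactly uniform and independent of the secret. This resembles channel simulation [15] with shared randomness $U$. Here $U$ must also be transmitted, so we need to control both sizes.

**Lemma 4.** Let $X$ be uniform on a finite set, and let $O,Z$ be functions of $X$ with images $\mathcal O,\mathcal Z$. Let $K$ be an independent uniform key of $d\ge0$ bits. Put

$$\Lambda=\sum_o\max_zP(o\mid z),\qquad \tau=\big\lceil3(d+1)^2\ln(2^{d+2}|\mathcal Z|)\big\rceil.$$

There are functions $U,V$ of $(X,K)$ such that

- $U$ is uniform on $\{0,1\}^d$ and independent of $Z$;
- $(U,V)$ determines $O$;
- $V$ takes at most $2(d+1)(\tau\Lambda+2^{-d}|\mathcal O|)$ values.

*Proof.* Put $\varepsilon=1/(d+1)$. For each $o$, create $n_o=\lceil\tau2^d\max_zP(o\mid z)\rceil$ tokens. Place all tokens independently and uniformly in bins indexed by $\{0,1\}^d$. For each $z$, give a token of $o$ the weight $2^dP(o\mid z)/n_o\le1/\tau$. Let $g^z(u)$ be the total weight in bin $u$, so that $\sum_ug^z(u)=2^d$.

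The variable $\tau g^z(u)$ is a sum of independent $[0,1]$-valued variables and has mean $\tau$. By the Chernoff bound,

$$\Pr(|g^z(u)-1|>\varepsilon)\le2\exp(-\varepsilon^2\tau/3).$$

The number of tokens in a bin has mean $\mu$ with $\tau\le\mu\le\tau\Lambda+2^{-d}|\mathcal O|$. It exceeds $2\mu$ with probability at most $\exp(-\tau/3)$. Summed over all $u$ and $z$, these failure probabilities total at most $1/2+1/4$. Fix a placement with no failure.

Let $\mathcal O_u$ be the set of $o$ with a token within Hamming distance one of $u$. Then $|\mathcal O_u|\le2(d+1)\mu$.

We now make the weights exactly equal. Fix $z$, and let $u^j$ denote $u$ with its $j$th bit flipped. Define

$$g_0=g^z,\qquad g_j(u)=\tfrac12\big(g_{j-1}(u)+g_{j-1}(u^j)\big)\quad(1\le j\le d).$$

All these values lie in $[1-\varepsilon,1+\varepsilon]$, and $g_d\equiv1$. Simultaneously for all $u$ and $j$, move the weight $\frac12(g_{j-1}(u)-1+\varepsilon)\in[0,\varepsilon]$ from $u$ to $u^j$. Bin $u$ sends at most $d\varepsilon=1-\varepsilon\le g_0(u)$, so it sends only weight that it held initially. Its net gain is $\sum_j(g_j(u)-g_{j-1}(u))=1-g_0(u)$.

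After normalizing, we obtain a distribution on $\{(o,u):o\in\mathcal O_u\}$ whose marginals are $P(\cdot\mid z)$ and the uniform distribution. Multiply it by $2^d|\{x:Z(x)=z\}|$. The resulting matrix has integer row sums $2^d|\{x:Z(x)=z,\ O(x)=o\}|$ and integer column sums $|\{x:Z(x)=z\}|$.

By integrality of network flows, there is a nonnegative integer matrix with the same sums, supported on the pairs with $o\in\mathcal O_u$. Assign values of $U$ to the realizations of $(X,K)$ with $Z=z$ according to this matrix. Then $U$ is uniform given $Z=z$, and always $O\in\mathcal O_U$. Let $V$ be the position of $O$ in $\mathcal O_U$. ∎

**Theorem IV.1.** If $s=1$ and $c=\operatorname{mincut}(\sigma_1,\rho)$, then (2) holds for all $f$, $\zeta$ and $r$.

*Proof.* For the converse, apply Theorem III.1 to a minimum cut, with $A=S$ and $|W|=\min\{r,c\}$.

For achievability, route along $c$ edge-disjoint paths. If $f$ and $\zeta$ are independent, send $f(\mathbf M_S)$ without protection. Otherwise we may assume $r<c$. Fix a positive $R$ below the right side of (2). Let $N$ be large, $\mathbb F=\mathbb F_{2^N}$ and $\ell=\lfloor RN\log2\rfloor$.

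Apply Lemma 4 with $X=\mathbf M_S$, $O=f(\mathbf M_S)$, $Z=\zeta(\mathbf M_S)$ and $d=rN$. The quantity $\Lambda$ is multiplicative over letters, so

$$\Lambda\le2^{NR\mathcal L_S(f)},\qquad|\mathcal O|\le2^{NR\log|\operatorname{Im}f|}.$$

Since $\tau$ is polynomial in $N$, the variable $V$ takes at most $2^{(c-r)N}$ values for large $N$. Regard $U$ as an element of $\mathbb F^r$ and $V$ as an element of $\mathbb F^{c-r}$.

Encode $J$ message blocks with independent keys into $(U_j,V_j)$, $1\le j\le J$. Let $U_0\in\mathbb F^r$ be a fresh uniform key, and put $V_{J+1}=0$. In round $j=1,\dots,J+1$, form the polynomial whose coefficients, in increasing degree, are $(U_{j-1},V_j)$. Send its values at $c$ distinct points along the $c$ paths. The sink interpolates and recovers all $J$ target blocks.

The wiretapper sees at most $r$ paths, and we may assume exactly $r$. In round $j$ it observes $\Gamma U_{j-1}+\Gamma'V_j$, where $\Gamma$ is an invertible Vandermonde matrix and $\Gamma'$ is fixed.

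Condition on all values of $\zeta$ in all blocks. Then $U_{j-1}$ is still uniform and independent of $(U_i,V_i)_{i\ge j}$, and the latter variables determine all later observations. So the observation in round $j$ is uniform given all later ones. The whole observation is therefore uniform, whatever the values of $\zeta$.

The rate is $J\ell/\lceil(J+1)N\log2\rceil$, which tends to $R$ as $N,J\to\infty$. ∎

**Corollary IV.2.** Let $s,f,\zeta,c,r$ be arbitrary. Join each source to a relay $v$ by $g$ parallel edges, and join $v$ to $\rho$ by $c$ parallel edges. Then (2) holds for all sufficiently large $g$.

*Proof.* The converse is Theorem III.1 with $C=\operatorname{Out}(v)$ and $A=S$.

For achievability, $v$ runs the encoder above. Per round, it needs a number of message and key symbols of $\mathbb F$ that is bounded independently of $N$ and $J$. Each source sends its part as the high-order coefficients of a polynomial of degree less than $g$, evaluated at $g$ distinct points. The $r$ low-order coefficients are fresh uniform symbols. Any $r$ source edges are then independent of everything that $v$ encodes. ∎

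Suppose that $f$ and $\zeta$ are dependent. For $r=c-1$ and large $c$, the capacity in Corollary IV.2 is $1/\mathcal L_S(f)$. Thus no larger denominator depending only on $f$ and $\zeta$ is valid for all cuts with $I_C=S$.

**Example 1.** In Corollary IV.2 take two binary sources, binary edges, $f=m_1\vee m_2$ and $\zeta=m_1\wedge m_2$. Then $\mathcal L_S(f)=\log_2(1+\frac13)$, so $\hat{\mathcal C}<2.41$ when $r=c-1$. Only cuts with $I_C=S$ are strongly decomposable, and $f\sqcap\zeta$ is constant. Hence (1) is vacuous. The bound of [1, Theorem III.5] is at least $c$, which is arbitrarily large.

### B. Multi-Edge Trees

In a multi-edge tree, the $c_v$ output edges of each node $v\ne\rho$ have a common head, and the leaves are the sources. Let $S_v$ be the set of sources in the subtree of $v$, and put $F_v(m)=f(m_{S_v},\cdot)$.

**Theorem IV.3.** Let $\mathcal N$ be a multi-edge tree, and let $f$ depend on every argument. Suppose that $\mathcal L_{S_v}(F_v)=\log|\operatorname{Im}F_v|$ for all $v\ne\rho$, which holds in particular when $\zeta$ is the identity. Then

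$$\hat{\mathcal C}=\min_{v\ne\rho}\frac{(c_v-r)^+}{\log|\operatorname{Im}F_v|}.$$

*Proof.* If $\zeta$ is the identity, then $\mathcal P_{S_v}$ contains all point masses, which gives the hypothesis. The converse is (4) with $C=\operatorname{Out}(v)$ and $A=S_v$.

For achievability, assume that every $c_v>r$, and fix a rate below the stated minimum. Work over a large field $\mathbb F$, so that a block of values of $F_v$ fits in $\mathbb F^{c_v-r}$. Assign distinct evaluation points to all edges of the network.

Each source draws a uniform key in $\mathbb F^r$, and each other node adopts the key of one child. Node $v$ sends evaluations of the polynomial with coefficients $(\text{key},F_v(\mathbf M_S))$, and its parent recovers both parts. The values $F_u$ of the children determine $F_v$, as one sees by replacing the children's inputs one at a time. In the same way, the sink obtains $f$.

Given the messages, the tapped edges that share a key carry constant shifts of at most $r$ evaluations, at distinct points, of one uniform polynomial of degree less than $r$. These are jointly uniform. Different keys are independent, so the observation is independent of all messages. ∎

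**Example 2.** Let $\zeta=f$ be the integer sum or the maximum, with all source alphabets equal to $\{0,\dots,a\}$. Then $F_v$ is equivalent to the partial sum or partial maximum. The square matrix $\Pr(f=z\mid F_v=t)$, with $z,t$ ranging over the partial values, is triangular with nonzero diagonal. Since $p_z(m_{S_v})$ is proportional to $\Pr(f=z\mid m_{S_v})$, the span of the $p_z$ contains the indicator of each fiber of $F_v$. Theorem IV.3 therefore applies.

For instance, take binary OR on a star with $s\ge2$ sources and $c$ binary edges per source. The capacity is $(c-r)^+$. Both bounds of [1] are at least $c$ for all $r\le c$.

## V. Secure Network Codes for Arbitrary Networks

### A. Additive Representations and the Lower Bound

An *additive representation* of $f$ is an identity

$$f(m)=\psi\Big(\sum_i\iota_i(m_i)\Big),\qquad\iota_i:\mathcal A_i\to\mathbb F_q^k.$$

Every $f$ has a *standard representation* with $q=2$. In it, $\iota_i$ writes $m_i$ in its own block of $\lceil\log_2|\mathcal A_i|\rceil$ bits if $f$ depends on $m_i$, and $\iota_i\equiv0$ otherwise. A linear function $f(m)=mT$ also has the *linear representation* $\iota_i(m_i)=m_iT_i$.

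**Definition 4.** Fix an additive representation. A family $\mathcal F$ of disjoint nonempty source sets is *revealing* if $\big(\sum_{i\in A}\iota_i(M_i)\big)_{A\in\mathcal F}$ is not independent of $\zeta(M_S)$. For such a family, let $\kappa_W(\mathcal F)$ be the maximum of $\kappa_W(A)$, where $A$ ranges over the members of $\mathcal F$ and their union. Put

$$\gamma=\min\Big\{\min_{i:\,\iota_i\not\equiv0}\operatorname{mincut}(\sigma_i,\rho),\ \min_{W\in\mathcal W_r,\ \mathcal F\text{ revealing}}\kappa_W(\mathcal F)\Big\},$$

where an empty minimum is infinite.

**Theorem V.1.** For every network, all $f,\zeta,r$ and every additive representation,

$$\hat{\mathcal C}\ge\frac{\gamma}{sk\log q}.$$

The proof occupies the next two subsections.

### B. Code Construction

Assume $\gamma>0$, and fix $0<R<\gamma/(sk\log q)$. Fix an extension $\mathbb F$ of $\mathbb F_q$ of size $Q>s^2$. For large $n$ put

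$$\ell=\lfloor Rn\rfloor,\qquad N=\lfloor n/\log Q\rfloor,\qquad h=\lceil\ell k\log q/\log Q\rceil.$$

Then $sh-N\gamma\to-\infty$. One fixed $\mathbb F_q$-linear injection maps each $\iota_i(\mathbf M_i)$ to a column vector $v_i\in\mathbb F^h$.

Each edge carries a vector $y_e\in\mathbb F^N$. Choose independent uniform matrices $\Gamma_{e,e'}\in\mathbb F^{N\times N}$ for consecutive edges $e,e'$, and $\Gamma_{e,\rho}\in\mathbb F^{h\times N}$ for $e\in\operatorname{In}(\rho)$. The intermediate nodes and the sink compute

$$y_{e'}=\sum_{e\in\operatorname{In}(\operatorname{tail}(e'))}\Gamma_{e,e'}y_e,\qquad y_\rho=\sum_{e\in\operatorname{In}(\rho)}\Gamma_{e,\rho}y_e.$$

Let $w_i$ stack the vectors on $\operatorname{Out}(\sigma_i)$. There are transfer matrices $H_i$ and $G_{W,i}$ with

$$y_\rho=\sum_iH_iw_i,\qquad y_W=\sum_iG_{W,i}w_i.$$

Source $i$ chooses $w_i$ uniformly among the solutions of $H_iw_i=v_i$, using a uniform element of $\ker H_i$ as its key. This is possible if $H_i$ is surjective whenever $\iota_i\not\equiv0$. The sink then obtains $\sum_iv_i$, and hence $f(\mathbf M_S)$.

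### C. Analysis of the Construction

A *leak* for $W$ is a pair $(\lambda,U)$, with $\lambda=(\lambda_e\in\mathbb F^N:e\in W)$ and $U=[u_1\ \cdots\ u_s]\in\mathbb F^{h\times s}$, such that

$$G_{W,i}^\top\lambda=H_i^\top u_i\quad\text{for all }i.$$

We classify leaks by subspaces attached to the nodes. Given any pair $(\lambda,U)$, put $\lambda_e=0$ for $e\notin W$, and let $\mathbf 1\in\mathbb F^s$ be the all-one row. Working backwards from the sink, define $N\times s$ matrices

$$\Xi_e=R_e-\lambda_e\mathbf 1,\qquad R_e=\begin{cases}\Gamma_{e,\rho}^\top U,&e\in\operatorname{In}(\rho),\\ \sum_{e'\in\operatorname{Out}(\operatorname{head}(e))}\Gamma_{e,e'}^\top\Xi_{e'},&\text{otherwise.}\end{cases}\tag{10}$$

Expanding over paths shows that the $i$th columns of the $\Xi_e$, $e\in\operatorname{Out}(\sigma_i)$, stack to $H_i^\top u_i-G_{W,i}^\top\lambda$.

The *labeling* of $(\lambda,U)$ assigns a subspace $L_v\subseteq\mathbb F^s$ to each node. The space $L_\rho$ is the row space of $U$. For $v\ne\rho$, the space $L_v$ is spanned by the rows of the $\Xi_e$ with $e\in\operatorname{Out}(v)$. The labeling of a leak satisfies

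$$L_{\sigma_i}\subseteq\{t\in\mathbb F^s:t_i=0\}\quad\text{for all }i.\tag{11}$$

Put $L_e=L_{\operatorname{head}(e)}$ for $e\notin W$, and $L_e=L_{\operatorname{head}(e)}+\langle\mathbf 1\rangle$ for $e\in W$. The *cost* of the labeling is

$$\nu=\sum_{e\in\mathcal E}\dim\big(L_e/(L_e\cap L_{\operatorname{tail}(e)})\big)-|W|.$$

**Lemma 5.** Fix $W$, $U$ and a labeling of cost $\nu$. The probability that $(\lambda,U)$ has this labeling for some $\lambda$ is at most $Q^{-N\nu}$.

*Proof.* We may assume that $L_\rho$ is the row space of $U$. Fix a candidate tuple $(\Xi_e)$ whose row spaces give the prescribed labeling, and compute the $R_e$ from it by (10). Different $R_e$ use disjoint sets of random matrices. They are therefore independent, and $R_e$ has independent rows uniform on $L_{\operatorname{head}(e)}$.

The tuple arises from some $\lambda$ only if $R_e=\Xi_e$ for $e\notin W$, and the rows of $R_e-\Xi_e$ lie in $\langle\mathbf 1\rangle$ for $e\in W$. The probability of this event is a product over edges, in which the factor for $e$ depends only on $\Xi_e$ and the labeling. For a union bound, sum each factor over all $\Xi_e$ with rows in $L_{\operatorname{tail}(e)}$.

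For $e\notin W$, each row contributes $|L_e\cap L_{\operatorname{tail}(e)}|/|L_e|$. For $e\in W$, each row contributes $Q$ times this ratio, because a uniform element of $L_{\operatorname{head}(e)}$ minus an independent uniform multiple of $\mathbf 1$ is uniform on $L_e$. The product is $Q^{-N\nu}$. ∎

Call $W$ *tight* if no set of fewer than $|W|$ edges separates $W$ from $S$. The next lemma turns a labeling into double cuts without increasing the cost.

**Lemma 6.** Let $W\in\mathcal W_r$ be tight. Let a labeling satisfy (11) and have cost $\nu$, and let $t\in L_\rho$. There is one set $W'\in\mathcal W_r$ such that $\kappa_{W'}(A)\le\nu$ for every nonempty set of the form $A=\{i:t_i\in\Omega\}$ with $\Omega\subseteq\mathbb F\setminus\{0\}$.

*Proof.* **Step 1: reduction to a plane.** Let $P_v$ and $P_e$ be the preimages of $L_v$ and $L_e$ under the map $\mathbb F^2\to\mathbb F^s$, $(a,b)\mapsto at+b\mathbf 1$. Put

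$$\epsilon_e=\dim\big(P_e/(P_e\cap P_{\operatorname{tail}(e)})\big).$$

This quotient embeds in the corresponding quotient of $L_e$, so $\sum_e\epsilon_e-|W|\le\nu$.

The lines of $\mathbb F^2$ are $\Delta_a=\langle(1,-a)\rangle$ for $a\in\mathbb F$, and $\Delta_\infty=\langle(0,1)\rangle$. We have $\Delta_\infty\subseteq P_e$ for $e\in W$, and

$$P_{\sigma_i}\subseteq\Delta_{t_i},\qquad\Delta_0\subseteq P_\rho,\qquad P_{\operatorname{head}(e)}\subseteq P_e.\tag{12}$$

We use the following observation. Consider a property of subspaces that is preserved by enlargement. The edges $e$ for which $P_e$ has the property and $P_{\operatorname{tail}(e)}$ does not separate all edges having it from all sources lacking it. Indeed, by the last inclusion in (12), the first edge having the property on a path from such a source is of this kind.

**Step 2: removal of $\Delta_\infty$.** Define

$$\begin{aligned}E_1&=\{e:P_e=\Delta_\infty,\ \Delta_\infty\not\subseteq P_{\operatorname{tail}(e)}\},\\E_2&=\{e:P_e=\mathbb F^2,\ P_{\operatorname{tail}(e)}=\Delta_\infty\},\\E_3&=\{e:P_e=\mathbb F^2,\ \Delta_\infty\not\subseteq P_{\operatorname{tail}(e)}\},\end{aligned}$$

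and put $n_j=|E_j|$. By the observation, $E_1\cup E_3$ separates $W$ from $S$. Tightness gives $|W|\le n_1+n_3$.

- If $n_1\le n_2$, replace every node or edge label equal to $\Delta_\infty$ by $\mathbb F^2$. Then $\epsilon_e$ rises by at most one on $E_1$, falls by one on $E_2$, and rises nowhere else. Choose $W'\subseteq E_1\cup E_3$ of size $|W|$.
- If $n_1>n_2$, replace every such label by $\{0\}$. Then $\epsilon_e$ falls by one on $E_1$, rises by one on $E_2$, and is unchanged elsewhere. Choose $W'\subseteq E_2\cup E_3$ of size $(|W|-n_1+n_2)^+$, which is at most $n_2+n_3$.

In both cases $|W'|\le r$, the relations (12) still hold, and the new labels satisfy

$$\sum_e\epsilon_e-|W'|\le\nu,\qquad P_e=\mathbb F^2\ne P_{\operatorname{tail}(e)}\ \text{ for }e\in W'.\tag{13}$$

Nothing so far depends on $\Omega$.

**Step 3: the two cuts.** Let $\alpha(P)$ be the indicator that $P$ contains some $\Delta_a$ with $a\in\mathbb F\setminus\Omega$. Let $\beta(P)$ be the indicator that $P$ contains some $\Delta_a$ with $a\in\Omega$. For $P\ne\Delta_\infty$ we have $\alpha(P)+\beta(P)=\dim P$. Put

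$$C=\{e:\alpha(P_e)>\alpha(P_{\operatorname{tail}(e)})\},\qquad C'=\{e:\beta(P_e)>\beta(P_{\operatorname{tail}(e)})\}.$$

By (12), $\alpha$ vanishes at the sources in $A$, $\beta$ vanishes at those in $\bar A$, and $\alpha=1$ on $\operatorname{In}(\rho)$. By (13), both equal one on $W'$, and $W'\subseteq C\cup C'$. The observation shows that $(C,C')$ is a double cut for $(A,W')$. Finally, since $\alpha$ and $\beta$ are monotone,

$$1_C(e)+1_{C'}(e)\le(\alpha+\beta)(P_e)-(\alpha+\beta)(P_e\cap P_{\operatorname{tail}(e)})=\epsilon_e.$$

Summing and using (13) gives $|C|+|C'|-|W'|\le\nu$. ∎

*Proof of Theorem V.1.* The numbers of wiretap sets and labelings do not depend on $n$, and there are $Q^{sh}$ matrices $U$. By Lemma 5, the probability that some $W\in\mathcal W_r$ has a leak of cost at least $\gamma$ is $O(Q^{sh-N\gamma})$, which tends to zero. Fix coding matrices for which every leak has cost less than $\gamma$.

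*Computability.* Suppose that $\iota_i\not\equiv0$ and $H_i^\top u=0$ for some $u\ne0$. The matrix $U$ with $i$th column $u$ and other columns zero gives a leak for $W=\emptyset$. By (11), $L_\rho\not\subseteq L_{\sigma_i}$. Every path from $\sigma_i$ to $\rho$ therefore contains an edge contributing to $\nu$. Hence $\nu\ge\operatorname{mincut}(\sigma_i,\rho)\ge\gamma$, a contradiction. So $H_i$ is surjective.

*Security.* It suffices to treat tight $W$. Indeed, a smallest set separating a given wiretap set from $S$ is tight, lies in $\mathcal W_r$, and determines the observation by Lemma 1.

For a leak $(\lambda,U)$, let $\mathcal F(U)$ partition the sources with $u_i\ne0$ into classes of equal columns. Since $Q>s^2\ge\binom{s+1}2$, some linear functional on $\mathbb F^h$ is injective on $\{0,u_1,\dots,u_s\}$. Applying it to the columns of $U$ gives a vector $t\in L_\rho$ whose nonzero level sets form $\mathcal F(U)$. If $\mathcal F(U)$ were revealing, Lemma 6 would give $\nu\ge\kappa_{W'}(\mathcal F(U))\ge\gamma$. So it is not revealing.

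Let $\chi$ be a nontrivial additive character of $\mathbb F$, and fix $\lambda$. Given the messages, the $w_i$ are independent and uniform on cosets of $\ker H_i$. Therefore $\mathbb E[\chi(\lambda^\top y_W)\mid\mathbf M_S]$ is identically zero unless $(\lambda,U)$ is a leak for some $U$. In that case it equals $\chi(\sum_iu_i^\top v_i)$. This is a function of $(\sum_{i\in A}v_i)_{A\in\mathcal F(U)}$, which is independent of $\zeta(\mathbf M_S)$ because $\mathcal F(U)$ is not revealing and the letters are independent.

Thus $\mathbb E[\chi(\lambda^\top y_W)\mid\zeta(\mathbf M_S)]$ is constant for every $\lambda$. By Fourier inversion, $y_W$ is independent of $\zeta(\mathbf M_S)$. The code is admissible, and its rate tends to $R$. ∎

### D. The Capacity up to a Constant Factor

**Theorem V.2.** Suppose that one of the following holds:

- (a) $f$ is arbitrary and $\zeta$ is the identity;
- (b) $f$ is arbitrary and $\zeta$ is a function of $f$;
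- (c) $f$ and $\zeta$ are linear over $\mathbb F_q$.

Use the standard representation in (a) and (b), and the linear representation in (c). There is a constant $\theta$, depending only on $f$ and $\zeta$, such that for every network and every $r$,

$$\frac1{sk}\cdot\frac{\gamma}{\log q}\ \le\ \hat{\mathcal C}\ \le\ \theta\cdot\frac{\gamma}{\log q}.$$

In case (c) one may take $\theta=s$. In all three cases, $\hat{\mathcal C}=0$ if and only if $\kappa_W(\mathcal F)=0$ for some $W\in\mathcal W_r$ and some revealing family $\mathcal F$.

*Proof.* The lower bound is Theorem V.1.

Suppose first that $\gamma=\operatorname{mincut}(\sigma_i,\rho)$ with $\iota_i\not\equiv0$. For some value $b$ of the other arguments, $f(\cdot,b)$ takes at least $q$ values. Inequality (3) with $A=\{i\}$ gives $\hat{\mathcal C}\le\gamma/\log q$.

Otherwise $\gamma=\kappa_W(\mathcal F)$ for some $W\in\mathcal W_r$ and some revealing $\mathcal F$. Let $A$ be the union of $\mathcal F$, so that $\kappa_W(A)\le\gamma$.

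In case (a), $f$ depends on some source in $A$, so $H(f\mid M_{\bar A})>0$. With $Z=M_A$, the bracket in (7) is at least $I(M_A;f,M_{\bar A})=H(f\mid M_{\bar A})$. Hence $\hat{\mathcal C}\le\gamma/H(f\mid M_{\bar A})$.

In case (b), $I(\zeta;M_A)>0$ because $\mathcal F$ is revealing. Inequality (7) with $Z=\zeta$ gives $\hat{\mathcal C}\le\gamma/I(\zeta;M_A)$.

In both cases the denominator, divided by $\log q$, belongs to a finite set of positive numbers determined by $f$ and $\zeta$. This gives $\theta$.

In case (c), apply (8) with $\phi_{A'}=M_{A'}T_{A'}$ for $A'\in\mathcal F$. The mutual information is positive. It is an integer multiple of $\log q$, since all variables are linear functions of a uniform vector. Hence $\hat{\mathcal C}\le s\gamma/\log q$.

The last assertion follows because every source has a path to $\rho$. ∎

### E. An Example

**Example 3.** Let $f=m_1+m_2$ over $\mathcal B=\mathbb F_q$, and let $\zeta$ be the identity. Fix $a\ge1$, put $r=2a+1$, and let $g\ge r+2(a+1)$. The network has two relays $u,v$ and the following edges:

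- a bundle of $g$ parallel edges for each of $\sigma_1\to u$, $\sigma_1\to v$, $\sigma_2\to u$ and $\sigma_2\to\rho$;
- $a$ edges $\sigma_2\to v$ and $a$ edges $v\to\rho$;
- one edge $u\to\rho$.

Take $A=\{\sigma_1\}$ and $C=\operatorname{Out}(u)\cup\operatorname{Out}(v)$. Let $C'$ consist of the edges $\sigma_2\to v$, and let $W=C'\cup\operatorname{Out}(v)$. Then $(C,C')$ is a double cut, and (7) with $Z=M_1$ gives $\hat{\mathcal C}\le(a+1)+a-2a=1$.

Rate one is achievable. A bundle can carry one symbol secretly by splitting it into $g>r$ additive shares. In this way, send $m_1$ from $\sigma_1$ to $u$, a uniform key $K$ from $\sigma_2$ to $u$, and $m_2-K$ from $\sigma_2$ to $\rho$. The relay $u$ forwards $m_1+K$. Thus $\hat{\mathcal C}=1$.

In contrast, (1) and [4, Theorem 5] are at least $a+1$. A cut containing a whole bundle gives at least $(g-r)/2$. Any other cut disconnects only $\sigma_1$ and contains the $a+1$ edges of $\operatorname{Out}(u)\cup\operatorname{Out}(v)$. None of these edges may be tapped in those bounds, because $\sigma_2$ reaches them.

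The expression in Remark 2 is also at least $a+1$ under its proviso, since $C\cup\hat B$ must then contain a whole bundle. Without the proviso, the choice $\hat B=C'\cup\operatorname{Out}(u)$ would give the incorrect value $0$.

## VI. Conclusion

We have strengthened the Zhou–Fu bound in two ways, for arbitrary target and security functions. The leakage bound is exact for single-source networks, for the relay networks of Corollary IV.2, and for the trees of Theorem IV.3. In the three cases of Theorem V.2, double cuts and ordinary cuts determine the capacity of every network up to a factor depending only on the functions, and they determine exactly when it is positive.

Several questions remain. We do not have a constant-factor characterization for all pairs $(f,\zeta)$, and we have not studied the complexity of computing $\gamma$. Because of the factor $s$ in Theorem V.1, the lower bound of [1] can still be larger for small $r$. It would also be useful to combine the leakage bound with the strong-partition bound of [8], which we do not claim to subsume.
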